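# GRADIENT FLOW CAN ERASE THE INTERACTION THAT DEEP MINIMIZERS RECOVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An architecture can recover a physical interaction at its optimum and still lose it in training. For the Wick cubic of a two-dimensional Gaussian free field with cutoff variance $C$, near-minimizers of depth-$L$ ReLU networks are known to be consistent exactly when the weight decay satisfies $\lambda C^{3/L}\to0$. We show that this gain from depth does not extend to gradient training with a constant penalty. At every fixed depth, population gradient flow from weights of bounded norm converges to zero once $\lambda C^{3/2}$ is large. The exponent $3/2$ is sharp. Consider networks antisymmetrized in their input, started from a nondegenerate direction with zero readout and a sufficiently large fixed scale. Every trajectory then recovers the cubic when $\lambda C^{3/2}\to0$, and it does so at the optimal order of parameter cost. For the same networks and $L\ge3$, a penalty-free warm-up restores the threshold $\lambda C^{3/L}\to0$, and the shortest successful warm-up has order $C^{3/2}$. The recovery results also hold for standard networks along mirror-symmetric trajectories. The proof uses the Wick counterterm itself: dilating the input lets the first layer cancel the linear error while the weights grow.

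## 1 INTRODUCTION

A cheap representation of an interaction is useful only if training can reach it. Anonymous (2026) studies the smoothed Wick cubic $Y=S{:}X^3{:}$ of a Gaussian free field, observed at a cutoff with variance $C\to\infty$. A scalar-input ReLU network with $L$ affine layers needs squared parameter norm of order $C^{3/L}$ to recover $Y$. Under the penalty $\lambda=1/C$, shallow minimizers therefore erase the cubic, while minimizers of depth $L\ge4$ recover it. We ask how much of this law survives when minimization is replaced by gradient flow on the same population objective.

The training threshold is set by the signal available at initialization. From weights of norm at most $R\ge1$, the target can increase the parameter norm only at a relative rate of order

$$\omega=R^{L-2}C^{-3/2}. \tag{1}$$

We prove that a constant penalty above this order sends every trajectory to zero, for all widths and all such initializations. For fixed $R$, depth does not change the exponent of $C$. In particular, $\lambda=1/C$ erases the cubic at every depth.

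The main result is the converse. Below the order $\omega$, gradient flow goes all the way to the target, although its weights must grow to norm of order $C^{3/(2L)}$. We prove this for networks antisymmetrized in their input, with all parameters trainable and fixed widths. The initialization has zero readout, zero biases after the first layer, a nondegenerate direction, and a scale above a cutoff-independent constant. The result transfers to standard networks along mirror-symmetric trajectories. Under the same assumptions, postponing the penalty restores the whole gain from depth.

| Procedure, with $\lambda=C^{-p}$ | Consistent | Inconsistent |
|---|---|---|
| Near-minimization (Anonymous, 2026) | $p>3/L$ | $p\le3/L$ |
| Gradient flow, constant penalty | $p>3/2$ | $p<3/2$ |
| Gradient flow after a warm-up | $p>3/L$ | $p\le3/L$ |

Table 1: **Optimal and trained networks have different thresholds.** The initial norm is fixed. Recovery in the last two rows uses the assumptions of Section 5. Failure holds for standard and antisymmetrized networks alike.

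Convergence rests on one identity. Write $a_n(f)$ for the coefficient of the $n$th Wick power in $f$. Rescaling the first-layer weights moves the network in the direction $xf'(x)$, and

$$a_1(xf')=a_1(f)+6C\,a_3(f). \tag{2}$$

The factor $C$ is the counterterm. It makes the cubic expensive to represent, but it also gives any network with a cubic component a strong direction for removing its linear error. This direction exists at every point of the trajectory, whichever neurons are active. We can therefore follow the flow without tracking its activation pattern.

Section 3 defines the flow, Section 4 gives the lower bound, and Section 5 gives recovery. Section 6 combines them. Appendices A–D contain the proofs.

## 2 RELATED WORK

The model, the cost law, and the bias bound in Lemma A.1 come from Anonymous (2026), whose theorems concern global and approximate minimizers. Ziyin et al. (2022) show that weight decay makes the origin a local minimum of deep linear networks, and that weak signals can put standard initializations in its basin. Our lower bound is a quantitative instance of that mechanism. Kumar & Haupt (2024) and Bantzis et al. (2025) study the first escape of deep homogeneous networks from the origin. Kumar & Haupt (2025) continue to the next saddle, under a smoothness assumption that excludes ReLU. Boursier et al. (2022) describe full trajectories for shallow ReLU networks with orthogonal inputs.

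Our proof borrows Euler identities (Du et al., 2018), the normalized margin (Lyu & Li, 2020), the scaling field for networks with biases (Kunin et al., 2023), and a local path-length argument of the kind used by Chatterjee (2022). Its new ingredient is (2), which makes a margin argument work for this squared loss at every fixed depth and carries it through to recovery.

## 3 A TRAINING PROBLEM WITH A FIXED CONTINUUM TARGET

### 3.1 FIELDS AND WICK COEFFICIENTS

Let $X$ be the centered Gaussian field with covariance $(1-\Delta)^{-1}$ on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with normalized Lebesgue measure. Put $X_\varepsilon=e^{\varepsilon^2\Delta/2}X$. Its variance is $C=C_\varepsilon=2\pi\log(1/\varepsilon)+O(1)$. Outputs are observed through $S=e^{\Delta}$ and measured in $L^2(\Omega;L^2(\mathbb T^2))$.

Let $H_n$ be the probabilists' Hermite polynomials. Define

$$F_n=S\big[C^{n/2}H_n(X_\varepsilon/\sqrt C)\big],\qquad Y=\lim_{\varepsilon\downarrow0}F_3.$$

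We use the following facts from Anonymous (2026, Lemmas A.1–A.2 and (C.10)).

- The $F_n$ are orthogonal, and $Y$ is orthogonal to $F_n$ for $n\ne3$.
- We have $\|F_n\|^2=n!\int k_SG_\varepsilon^n$, where $k_S>0$ is the kernel of $S^*S$ and the covariance of $X_\varepsilon$ satisfies $0<G_\varepsilon\le C$. For fixed $n$, this norm has a finite positive limit.
- We have $\|F_3-Y\|^2=O(\varepsilon^{1/3})$.

Set $B=\|F_1\|^2$, $A=\|F_3\|^2$, and $m_*=\langle F_3,Y\rangle/A$. Then $m_*\to1$. Throughout, $\varepsilon$ is sufficiently small, and $c,K$ denote positive constants independent of $\varepsilon$.

For $\varphi\in L^2(\gamma)$, where $\gamma=N(0,C)$, and a standard normal variable $Z$, write

$$a_n(\varphi)=\frac{\mathbb E[\varphi(\sqrt CZ)H_n(Z)]}{n!\,C^{n/2}},\qquad \mathcal S\varphi=S\varphi(X_\varepsilon)=\sum_na_n(\varphi)F_n.$$

Let $\mathcal S_>\varphi$ be the part of this sum with $n\ge5$ odd. Parseval's identity and $G_\varepsilon^n\le C^{n-5}G_\varepsilon^5$ give

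$$|a_n(\varphi)|\le C^{-n/2}\|\varphi\|_\gamma,\qquad \|\mathcal S_>\varphi\|\le KC^{-5/2}\|\varphi\|_\gamma,\qquad \|\mathcal S\varphi\|\le\|\varphi\|_\gamma. \tag{3}$$

### 3.2 NETWORKS AND THEIR GRADIENT FLOW

Fix $L\ge2$. A network with parameters $\theta=(W_j,b_j)_{j=1}^L$ computes

$$z_0=x\in\mathbb R,\qquad p_j=W_jz_{j-1}+b_j,\qquad z_j=(p_j)_+,\qquad f_\theta(x)=p_L\in\mathbb R.$$

Its prediction is $F_\theta=\mathcal S\Pi f_\theta$. In the *standard model*, $\Pi$ is the identity. In the *odd model*, $\Pi f=f^{\rm o}$, where $f^{\rm o}(x)=\frac12(f(x)-f(-x))$. The odd model shares the sign symmetry of the target. With the Euclidean norm on all parameters, the risk and objective are

$$\mathcal R(\theta)=\tfrac12\|F_\theta-Y\|^2,\qquad J_\lambda(\theta)=\mathcal R(\theta)+\tfrac\lambda2\|\theta\|^2.$$

ReLU is not differentiable at zero, so we allow every backpropagation convention, in the spirit of Bolte & Pauwels (2021). A gate equals $1$ at a positive preactivation, $0$ at a negative one, and any number in $[0,1]$ at zero. Let $\mathcal G(\theta,x)$ be the convex hull of the resulting parameter gradients of $f_\theta(x)$. Taking inner products coordinatewise, set

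$$\mathcal V(\theta)=\big\{\langle Y-F_\theta,\mathcal S\Pi g\rangle:\ g\text{ measurable},\ g(x)\in\mathcal G(\theta,x)\big\}.$$

If no preactivation vanishes on an interval, this set is $\{-\nabla\mathcal R(\theta)\}$. Given a piecewise continuous schedule $\lambda(t)\ge0$, a *trajectory* is a locally Lipschitz curve with

$$\dot\theta=v-\lambda(t)\theta,\qquad v\in\mathcal V(\theta),\qquad\text{for almost every }t\ge0. \tag{4}$$

Trajectories exist for all time (Appendix A.2). We do not assume that they are unique.

## 4 WHAT CONSTANT WEIGHT DECAY ERASES

The lower bound needs no assumption on the direction of the initial weights.

**Theorem 4.1 (Erasure from bounded weights).** *There are $c_0,K_0>0$, depending only on $L$, such that the following holds in both models and for all hidden widths. Let $R\ge1$ and $\|\theta(0)\|\le R$, and define $\omega$ by (1).*

*(a) Under any schedule, every trajectory satisfies*

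$$\mathcal R(\theta(t))\ge\tfrac12\|Y\|^2-K_0R^LC^{-3/2}\qquad\text{for }t\le c_0/\omega. \tag{5}$$

*(b) If $\lambda(t)\ge K_0\omega$ for all $t\ge c_0/\omega$, then the risk bound (5) holds at all times, and $\theta(t)\to0$ as $t\to\infty$.*

*(c) The conclusions of (b) also hold for gradient descent $\theta\mapsto\theta+\eta(v-\lambda\theta)$, $v\in\mathcal V(\theta)$, with constant $\lambda\ge K_0\omega$ and step size $0<\eta\le c_0\min\{\lambda^{-1},C^{-1}R^{2-2L}\}$.*

For fixed $R$ and $L\ge3$, this opens the window $C^{-3/2}\ll\lambda\ll C^{-3/L}$. Throughout that window, near-minimizers of width at least four are consistent, while every trajectory converges to the zero network. Appendix B proves the theorem.

## 5 WHAT GRADIENT FLOW RECOVERS

### 5.1 REGULAR INITIAL DIRECTIONS

A fixed network is affine on both sides of a bounded interval. On the scale $\sqrt C$ of the input, its slopes and intercepts at infinity determine its first response to the target.

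**Definition 5.1 (Regular direction).** A unit vector $\bar\theta$ with $W_L=0$ and $b_2=\dots=b_L=0$ is *regular* if two conditions hold.

1. Every hidden preactivation has nonzero slope at both $+\infty$ and $-\infty$.
2. Writing $z_{L-1}^{\rm o}(x)=\alpha x+d\operatorname{sign}x$ for large $|x|$, the vectors $\alpha$ and $d$ are linearly independent.

**Proposition 5.2 (Random directions are regular).** *Let every hidden width be $N$. Draw the entries of $W_1,\dots,W_{L-1}$ independently from nondegenerate centered Gaussian laws, and those of $b_1$ independently from a law with a density. Set the other parameters to zero and normalize. The result is regular with probability at least $1-(L-1)(N+2)2^{-N}$.*

### 5.2 THE MATCHING THRESHOLD

**Theorem 5.3 (Recovery at optimal cost).** *Fix $L\ge2$ and a regular direction $\bar\theta$. There are $R_0,K_1\ge1$ and $\kappa,\varepsilon_0>0$, depending only on $\bar\theta$, with the following property. Suppose $\varepsilon\le\varepsilon_0$, the penalty is constant, and*

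$$R_0\le R\le\kappa C^{3/(2L)},\qquad0\le\lambda\le\kappa\omega.$$

*Then every trajectory of the odd model from $\theta(0)=R\bar\theta$ satisfies*

$$\boxed{J_\lambda(\theta(t))\le K_1\big(C^{-2}+\lambda C^{3/L}\big)\quad\text{for all }t\ge t_*:=K_1\big(\omega^{-1}+C^{3/L}\log C\big).} \tag{6}$$

*At some time no later than $t_*$, this bound holds together with $\|\theta\|^2\le K_1C^{3/L}$.*

Theorems 4.1 and 5.3 locate the threshold at $\lambda\asymp R^{L-2}C^{-3/2}$ over the stated range of scales. For $L\ge3$, it reaches the minimizers' threshold only when the initial norm already has the order $C^{3/(2L)}$ of a solution.

The endpoint is also nearly optimal. The cost bound (A.3) gives $\inf J_\lambda\ge c\min\{1,\lambda C^{3/L}\}$ over all widths. Thus (6) is within a constant factor of the global infimum whenever $C^{-2}\le\lambda C^{3/L}\le1$.

Appendix C proves the theorem in three stages. The readout first creates a small cubic component. Identity (2) then keeps the linear error negligible while that component grows in proportion to $\|\theta\|^L$. A gradient inequality finishes the fit.

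### 5.3 PENALTY WARM-UP

Unpenalized training already finds a solution of optimal cost order. A much larger penalty can then be switched on safely.

**Theorem 5.4 (Warm-up restores the depth law).** *Take $\bar\theta$, $\varepsilon$, and $R$ as in Theorem 5.3, and let $t_*\le t_w\le C^{2+3/L}$. Use penalty zero before time $t_w$ and any constant $\lambda\ge0$ afterwards. Every trajectory of the odd model from $R\bar\theta$ satisfies*

$$J_\lambda(\theta(t))\le K\big(C^{-2}+\lambda C^{3/L}\big)\qquad\text{for all }t\ge t_w.$$

*Conversely, consider any trajectory of either model whose penalty is eventually the constant $\lambda$. If $\limsup_{t\to\infty}\mathcal R\le\delta$ with $0<\delta\le c$, then $\lambda C^{3/L}\le K\sqrt\delta$.*

## 6 THE TRAINING LAW

Call a family of trajectories *consistent* if $\limsup_{t\to\infty}\mathcal R(\theta(t))\to0$ as $\varepsilon\downarrow0$. The preceding theorems immediately give the following law.

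**Corollary 6.1 (Constant and postponed penalties).** *Fix a regular $\bar\theta$ and $R\ge R_0$, and train the odd model from $R\bar\theta$.*

*(a) A constant penalty is consistent if $\lambda_\varepsilon C_\varepsilon^{3/2}\to0$. If this product diverges, every trajectory converges to zero for small $\varepsilon$.*

*(b) After a warm-up of length $t_*$, training is consistent exactly when $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$.*

*(c) For $L\ge3$, we have $t_*=O(C_\varepsilon^{3/2})$. If $\lambda_\varepsilon C_\varepsilon^{3/2}\to\infty$, a warm-up of length $o(C_\varepsilon^{3/2})$ ends in erasure.*

The same exponents are attained within the standard model. Given a regular direction, place two copies of its hidden layers in parallel, negate the first-layer weights of one copy, and normalize. Call the result its *mirrored direction*. This is a variant of the doubling device of Chizat et al. (2019).

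**Proposition 6.2 (Standard networks).** *A mirrored direction is regular. From each of its positive multiples and for each schedule, the standard model has a trajectory along which $f_\theta$ remains odd. Theorems 5.3–5.4 and Corollary 6.1 hold for every such trajectory.*

Hence neither the penalty order nor the time order in Theorem 4.1 can be improved for standard networks with $L\ge3$ and a fixed, sufficiently large $R$. Appendix D proves Theorem 5.4 and Propositions 5.2 and 6.2.

## 7 DISCUSSION AND CONCLUSION

Realization cost determines which penalties a learned interaction can withstand. The initial signal determines which penalties allow it to form. For the Wick cubic these scales are $C^{-3/L}$ and $C^{-3/2}$, and they agree only at depth two.

This distinction is visible in the experiments of Anonymous (2026, Appendix F). Only one of five deep control runs with a constant penalty met the recovery criteria, while all ten runs with a postponed penalty did. Those experiments use Adam at moderate resolution, so our theorems offer a mechanism for them and do not cover them directly.

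Our recovery theorems concern continuous time and population risk. They need zero initial readout and an odd predictor. Whether generic asymmetric trajectories of the standard model attain the exponent $3/2$ remains open. Theorem 4.1 shows that they cannot do better.

## A NETWORK IDENTITIES AND THE FLOW

Write $f=f_\theta$, $F=F_\theta$, and $r=\|\theta\|$. Define

$$V=(W_j,\,jb_j)_{j=1}^L,\qquad Q=\tfrac12\langle V,\theta\rangle,\qquad T=\sum_{k=2}^Lr^k.$$

Then $r^2\le2Q\le Lr^2$ and $\|V\|\le Lr$. Constants in Appendices A and B depend only on $L$.

### A.1 SCALING AND DILATION

**Lemma A.1 (Backpropagation identities).** *For almost every $x$ and every $g\in\mathcal G(\theta,x)$,*

$$\langle V,g\rangle=Lf(x),\qquad\langle W_1,g_{W_1}\rangle=xf'(x), \tag{A.1}$$

$$\|g_{b_j}\|\le r^{L-j},\qquad\|g_{W_j}\|\le r^{L-1}|x|+\sum_{k=1}^{L-1}r^k. \tag{A.2}$$

*Identity (2) holds. For both $\varphi=f$ and $\varphi=xf'$,*

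$$|a_3(\varphi)|\le2TC^{-3/2},\qquad\|\mathcal S_>\varphi\|\le KTC^{-5/2}. \tag{A.3}$$

*Proof.* By convexity it suffices to treat one choice of diagonal gate matrices $D_j$. Put $\delta_L=1$ and $\delta_j=D_jW_{j+1}^\top\delta_{j+1}$. Then $g_{b_j}=\delta_j$ and $g_{W_j}=\delta_jz_{j-1}^\top$. The bounds $\|\delta_j\|\le r^{L-j}$ and $\|z_{j-1}\|\le r^{j-1}|x|+\sum_{k=1}^{j-1}r^k$ give (A.2).

Since $z_j=D_jp_j$, we have $\delta_j^\top p_j=\delta_{j+1}^\top W_{j+1}z_j$. Telescoping gives, for each $j$,

$$f(x)=\langle W_j,g_{W_j}\rangle+\sum_{k\ge j}\delta_k^\top b_k. \tag{A.4}$$

Summing over $j$ proves the first identity in (A.1). Every preactivation is piecewise affine in $x$, with derivative zero almost everywhere on its zero set. Hence $f'(x)=\delta_1^\top W_1$ almost everywhere, for every choice of gates. This proves the second identity.

Let $f^0$ be the network with all biases removed. It is positively homogeneous in one variable, so its odd part is linear. ReLU is 1-Lipschitz, so

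$$|f-f^0-b_L|\le\sum_{k<L}\|b_k\|\,r^{L-k}\le T.$$

By (A.4) with $j=1$, also $|xf'-f+b_L|\le T$. Thus the odd parts of $f$ and $xf'$ are within $2T$ of a linear function. Both $a_3$ and $\mathcal S_>$ vanish on linear and even functions, so (3) gives (A.3).

Finally, Gaussian integration by parts gives

$$a_1(xf')=C^{-1}\!\int x^2f'\,d\gamma=C^{-2}\!\int(x^3-3Cx)f\,d\gamma+C^{-1}\!\int xf\,d\gamma=6Ca_3(f)+a_1(f).\qquad\square$$

In both models $\langle F,Y\rangle=Am_*a_3(f)$. For every $v\in\mathcal V(\theta)$, the lemma therefore gives

$$\langle F,Y\rangle\le KTC^{-3/2},\qquad\langle V,v-\lambda\theta\rangle=L\langle F,Y\rangle-L\|F\|^2-2\lambda Q. \tag{A.5}$$

Along a trajectory, the second expression equals $\dot Q$.

### A.2 EXISTENCE AND ENERGY DISSIPATION

The map $\mathcal G(\cdot,x)$ is upper semicontinuous with nonempty compact convex values. By (A.2), weak compactness in $L^2(\gamma)$, and Mazur's lemma, $\mathcal V$ is locally bounded and has closed graph and nonempty convex values. Differential inclusions with these properties have local solutions (Aubin & Cellina, 1984, Chapter 2, Section 1). They extend to all times because (A.5) gives $\dot Q\le L\|Y\|^2/4$.

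**Lemma A.2 (Dissipation).** *While the penalty is constant, $\frac{d}{dt}J_\lambda(\theta)=-\|\dot\theta\|^2$ almost everywhere.*

*Proof.* Fix $x$. Each preactivation is locally Lipschitz in $t$, so its time derivative vanishes almost everywhere on its zero set. Induction through the layers gives $\partial_tf(x)=\langle g,\dot\theta\rangle$ for almost every $t$, simultaneously for all $g\in\mathcal G(\theta,x)$.

By Fubini's theorem, for almost every $t$ this holds for almost every $x$. The difference quotients are locally bounded by a multiple of $1+|x|$, so the derivative also exists in $L^2(\gamma)$. Thus $\frac{d}{dt}\mathcal R=-\langle v,\dot\theta\rangle$, and (4) finishes the proof. $\square$

## B THE LOWER BOUND

*Proof of Theorem 4.1.* Initially $Q\le LR^2/2$. On the set $\{Q\le LR^2\}$ we have $r\le\sqrt{2L}\,R$, and hence $T\le KR^{L-2}Q$. By (A.5), there is a constant $K'$ such that, on this set,

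$$L\langle F,Y\rangle\le K'\omega Q,\qquad\dot Q\le(K'\omega-2\lambda(t))Q. \tag{B.1}$$

Take $c_0<(\log2)/K'$. The trajectory then stays in the set until time $c_0/\omega$. There $\mathcal R\ge\frac12\|Y\|^2-\langle F,Y\rangle\ge\frac12\|Y\|^2-K'\omega R^2$, which proves (a). If afterwards $\lambda(t)\ge K'\omega$, then $Q$ decreases exponentially. This proves (b).

For (c), suppose $Q\le LR^2$. The quadratic form $Q$ satisfies

$$Q\big(\theta+\eta(v-\lambda\theta)\big)\le Q+\eta\langle V,v-\lambda\theta\rangle+\eta^2\big(L\|v\|^2+2L\lambda^2Q\big).$$

Let $\xi$ be a unit parameter vector and put $\varphi=\langle\xi,g\rangle$. By (A.2), $\|\varphi\|_\gamma\le K\sqrt CR^{L-1}$. Removing the constant contributed by $g_{b_L}=1$ leaves a function of norm at most $K\sqrt CR^{L-2}r$. Thus $|a_3(\varphi)|\le KC^{-1}R^{L-2}r$, and

$$\|v\|^2\le KCR^{2L-2}\|F\|^2+KC^{-2}R^{2L-4}Q.$$

For small $c_0$, the step-size condition gives $\eta L\|v\|^2\le L\|F\|^2+\omega Q$ and $2L\eta\lambda^2\le\lambda/2$. Combining these with (A.5) and (B.1), one step multiplies $Q$ by at most

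$$1+\eta\big((K'+1)\omega-\tfrac32\lambda\big)\le1-\eta\lambda,$$

provided $K_0\ge2(K'+1)$. Induction proves (c). $\square$

## C RECOVERY

This appendix proves Theorem 5.3. We work in the odd model. Constants may depend on $\bar\theta$, but not on $\varepsilon,R,\lambda$, the trajectory, or the sufficiently small number $\kappa$. Differential statements hold almost everywhere. Put

$$\ell=a_1(f),\qquad m=a_3(f),\qquad E=B\ell^2+\|\mathcal S_>f\|^2,\qquad s=\|\dot\theta\|.$$

Then $\|F\|^2=Am^2+E$. The improvement over the zero network is

$$U=\tfrac12\|Y\|^2-J_\lambda=Am_*m-\tfrac12Am^2-\tfrac12E-\tfrac12\lambda r^2,\qquad\dot U=s^2. \tag{C.1}$$

Let $g$ be the selection defining $v$. For any parameter direction $\xi$, with $\varphi(x)=\langle\xi,g(x)\rangle$, orthogonality gives

$$\langle\xi,v\rangle=-B\ell\,a_1(\varphi)+A(m_*-m)\,a_3(\varphi)-\langle\mathcal S_>f,\mathcal S_>\varphi\rangle. \tag{C.2}$$

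### C.1 THE READOUT CREATES A CUBIC COMPONENT

**Lemma C.1 (Escape).** *There is a time $t_1\le K/\omega$ at which*

$$\|\theta(t_1)-R\bar\theta\|\le R,\qquad U_1:=U(t_1)\ge cR^LC^{-3/2}.$$

*Proof.* By regularity and induction through the layers, there is $\rho\in(0,1]$ with the following property. For $\|\vartheta-\bar\theta\|\le\rho$, the slopes of all hidden preactivations at $\pm\infty$ keep their signs and stay away from zero. All their breakpoints then lie in a fixed interval. The odd part of the last hidden layer of $\vartheta$ is therefore

$$\alpha x+d\operatorname{sign}x+\chi(x),$$

where $\chi$ is uniformly bounded and supported in that interval. The pair $(\alpha,d)$ is continuous in $\vartheta$, and we shrink $\rho$ so that it stays uniformly linearly independent.

Direct integration gives

$$a_1(\operatorname{sign})=\sqrt{\frac2{\pi C}},\qquad a_3(\operatorname{sign})=-\frac{C^{-3/2}}{3\sqrt{2\pi}},\qquad a_1(\chi)=O(C^{-1}),\qquad a_3(\chi)=O(C^{-2}).$$

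The vector of first Wick coefficients of this layer is $\alpha+O(C^{-1/2})$. We can therefore choose a readout direction $\xi$ orthogonal to that vector, with $\xi^\top d=-1$ and $\|\xi\|\le K$.

Now suppose $\|\theta-R\bar\theta\|\le\rho R$. Then $\vartheta=(W_j/R,\,b_j/R^j)_j$ is within $\rho$ of $\bar\theta$, because $R\ge1$ and the later biases of $\bar\theta$ vanish. The last hidden layer of $\theta$ is $R^{L-1}$ times that of $\vartheta$. So $\varphi=\xi^\top z_{L-1}$ satisfies

$$a_1(\varphi)=0,\qquad a_3(\varphi)\ge cR^{L-1}C^{-3/2},\qquad\|\mathcal S_>\varphi\|\le KR^{L-1}C^{-5/2}.$$

In this ball $T\le KR^L\le K\kappa^LC^{3/2}$. By (A.3), $|m|\le m_*/2$ and $\|\mathcal S_>f\|\le K/C$. Equation (C.2) then gives $\|v\|\ge c\omega R$. Since $\lambda r\le2\kappa\omega R$, we obtain $s\ge c_1\omega R$ for a constant $c_1>0$.

In the ball $U\le Am_*m\le K\omega R^2$, while $U(0)=-\lambda R^2/2\ge-\kappa\omega R^2/2$. As $\dot U\ge c_1^2\omega^2R^2$, the trajectory reaches the boundary at a time $t_1\le K/\omega$. Its length is then at least $\rho R$, so

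$$U_1-U(0)=\int_0^{t_1}s^2\,dt\ge c_1\omega R\int_0^{t_1}s\,dt\ge c_1\rho\,\omega R^2.$$

Take $\kappa\le c_1\rho$ and recall that $\omega R^2=R^LC^{-3/2}$. $\square$

### C.2 DILATION CONTROLS THE LINEAR ERROR

From now on $t\ge t_1$, so $U\ge U_1>0$. Define the logarithmic progress and the cost ratio

$$y=\log(U/U_1),\qquad\mu=\frac{r^L}{UC^{3/2}}.$$

Lemma C.1 gives $\mu(t_1)\le K$. Positivity of $U$ in (C.1) gives

$$cU\le m\le2m_*,\qquad\ell^2\le Km. \tag{C.3}$$

By (A.3), $T\ge cUC^{3/2}\ge cR^L$. For large $R_0$ this forces $r\ge1$. Consequently,

$$T\le Lr^L,\qquad r\ge cRe^{y/L}. \tag{C.4}$$

Below, $K_M$ denotes constants that may depend on a bound $M$ for $\mu$. Plain $c,K$ do not depend on it until its value has been fixed.

**Lemma C.2 (Counterterm control).** *Whenever $\mu\le M$,*

$$m\le K_MU,\qquad\|\mathcal S_>f\|\le\frac{K_M}C,\qquad\lambda r^2\le K\kappa MU,\qquad|\ell|\le\frac{K_M}C\Big(1+\frac{rs}U\Big).$$

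*Proof.* We have $TC^{-3/2}\le LMU$ and $U\le K$, so the first two bounds follow from (A.3). The third follows from $R\le Kr$, since

$$\lambda r^2\le\kappa R^{L-2}r^2C^{-3/2}\le K\kappa\,r^LC^{-3/2}.$$

For the last bound, let $\xi$ equal $W_1$ in the first-layer weight coordinates and zero elsewhere. By (A.1), $\varphi=xf'$. By (4), $|\langle\xi,v\rangle|\le rs+\lambda r^2$. The last two terms of (C.2) are at most $K_MU$ in absolute value, by (A.3) and (C.3). Identity (2) now gives

$$B|\ell|\,|\ell+6Cm|\le rs+K_MU.$$

Since $m\ge cU_1\ge cC^{-3/2}$, we have $|\ell|\le K\sqrt m\le Cm$ for small $\varepsilon$. The left side is thus at least $5BCm|\ell|\ge cCU|\ell|$. $\square$

### C.3 GROWTH AT BOUNDED COST RATIO

**Lemma C.3 (Growth).** *There are constants $M,U_\circ>0$ such that, for large $R_0$ and small $\kappa$, some time $t_2\ge t_1$ satisfies*

$$U(t_2)\ge U_\circ,\qquad\mu(t_2)\le M,\qquad t_2-t_1\le K\big(\omega^{-1}+C^{3/L}\log C\big).$$

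*Proof.* Start with any $M$ larger than the bound for $\mu(t_1)$. We will choose $U_\circ,R_0,\kappa$ in terms of $M$. Let $t_2$ be the first time after $t_1$ at which $U\ge U_\circ$. If $t_2=t_1$ there is nothing to prove. Otherwise, work up to $t_2$ and as long as $\mu\le M$. We show that $\mu$ obeys a bound independent of $M$.

Let $\beta=(b_2,\dots,b_L)$ and $q=\|\beta\|/r\le1$. Choose $\kappa$ so that Lemma C.2 gives $\lambda r^2\le U/4$.

*Step 1: the speed.* We claim that

$$LU\le\big(1+K(q+\nu)\big)\,rs,\qquad\text{where }\nu=K_M\big(U+C^{-2}/U\big). \tag{C.5}$$

Since $U_1\ge cC^{-3/2}$, we may take $U_\circ$ and $\varepsilon$ so small that

$$K_M(U_\circ+C^{-2}/U_1)\le\tfrac14.$$

This gives both $\nu\le1/4$ and $\int\nu\,dy\le1/4$.

The claim is trivial if $rs\ge LU$. Otherwise Lemma C.2 gives $|\ell|\le K_M/C$, and hence $\|F\|^2=Am^2+E\le\nu U$. This last estimate fixes the constant in $\nu$. Substituting $\langle F,Y\rangle=U+\frac12\|F\|^2+\frac12\lambda r^2$ into (A.5) yields

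$$\langle V,\dot\theta\rangle=LU-\tfrac L2\|F\|^2+\lambda\big(\tfrac L2r^2-2Q\big).$$

As $L\ge2$ and $2Q\le r^2+L\|\beta\|^2$, the last term is at least $-L\lambda r^2q^2\ge-LUq/4$. Also $\|V\|\le r(1+Lq)$. Therefore

$$(1+Lq)\,rs\ge LU\big(1-\nu/2-q/4\big),$$

which proves (C.5). In particular $rs\ge cU$. Since $\dot y=s^2/U$, this also gives $s/r\le K\dot y$.

*Step 2: the later biases.* Let $\xi$ be a unit direction in the coordinates $\beta$. By (A.2) and $r\ge1$, the function $\varphi=\langle\xi,g\rangle$ is bounded by $Kr^{L-2}$. Equations (3) and (C.2), with Lemma C.2, give

$$|\langle\xi,v\rangle|\le Kr^{L-2}\big(|\ell|C^{-1/2}+C^{-3/2}+\|\mathcal S_>f\|C^{-5/2}\big)\le K_Mr^{L-2}C^{-3/2}\Big(1+\frac{rs}U\Big).$$

Now $r^{L-2}C^{-3/2}\le MU/r^2$ and $1\le Krs/U$. The right side is thus at most $K_Ms/r\le K_M\dot y$.

Weight decay can only decrease $\|\beta\|$, and $\|\beta(t_1)\|\le R$. Hence $\|\beta\|\le R+K_My$. Choose $R_0\ge K_M$. By (C.4),

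$$q\le K(1+y)e^{-y/L},\qquad\int q\,dy\le K,$$

with constants independent of $M$.

*Step 3: the cost ratio.* By (C.5),

$$\frac d{dt}\log\mu\le\frac{Ls}r-\dot y=\Big(\frac{LU}{rs}-1\Big)\dot y\le K(q+\nu)\,\dot y.$$

Integration gives $\mu\le K''$, where $K''$ is independent of $M$. Fix $M>K''$, and then fix $U_\circ,R_0,\kappa$ as above. By continuity, $\mu$ never reaches $M$ before $t_2$.

*Step 4: the time.* From $rs\ge cU$, $\mu\le M$, and Lemma C.1,

$$\dot y=\frac{s^2}U\ge\frac{cU}{r^2}\ge cU^{1-2/L}C^{-3/L}\ge c\,\omega\,e^{(1-2/L)y}.$$

For $L\ge3$, integration gives $t_2-t_1\le K/\omega$. For $L=2$, we have $y\le\log(U_\circ/U_1)\le K\log C$, so $t_2-t_1\le KC^{3/2}\log C$. $\square$

### C.4 THE FINAL FIT

*Proof of Theorem 5.3.* The constants of Lemma C.3 are now fixed. Define

$$\Gamma=\tfrac12Am_*^2-U=\tfrac12A(m_*-m)^2+\tfrac12E+\tfrac12\lambda r^2.$$

Then $\dot\Gamma=-s^2$, $\Gamma(t_2)\le K$, and

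$$J_\lambda=\Gamma+\tfrac12\|Y-m_*F_3\|^2=\Gamma+O(\varepsilon^{1/3}). \tag{C.6}$$

Take $M'>M$, and let $K_*\ge1$ be a constant to be chosen in terms of $M'$. Let $t_3$ be the first time after $t_2$ at which $\Gamma\le K_*(C^{-2}+\lambda C^{3/L})$. Work on $[t_2,t_3)$ as long as $\mu\le M'$. There $r^2\le K_{M'}C^{3/L}$. We claim that

$$rs\ge c_2\sqrt\Gamma,\qquad\text{with }c_2\in(0,1]\text{ independent of }M'. \tag{C.7}$$

We may assume $rs<\sqrt\Gamma$. Since $U\ge U_\circ$, we then have $rs/U\le K$. Lemma C.2 gives

$$E+\lambda r^2\le K_{M'}\big(C^{-2}+\lambda C^{3/L}\big)\le\zeta\Gamma,\qquad\zeta=K_{M'}/K_*.$$

For $\zeta\le1$, it follows that $A(m_*-m)^2\ge\Gamma$. Equation (A.5) reads

$$\langle V,\dot\theta\rangle=L\big(Am(m_*-m)-E\big)-2\lambda Q.$$

Using $\|V\|\le Lr$, $2Q\le Lr^2$, and $m\ge cU_\circ$, we obtain

$$rs\ge Am|m_*-m|-E-\lambda r^2\ge cU_\circ\sqrt\Gamma-\zeta\Gamma.$$

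Choosing $K_*$ large makes $\zeta$ small and proves (C.7).

It follows that

$$\frac d{dt}\log r\le\frac sr=\frac{-\dot\Gamma}{rs}\le\frac{-\dot\Gamma}{c_2\sqrt\Gamma}.$$

Since $U$ increases, $\mu\le M\exp\big(2L\sqrt{\Gamma(t_2)}/c_2\big)$. This is bounded independently of $M'$. Fix $M'$ above that bound, and then fix $K_*$. By continuity, $\mu\le M'$ up to $t_3$, so $r(t_3)^2\le KC^{3/L}$.

Finally, (C.7) gives $-\dot\Gamma=s^2\ge cC^{-3/L}\Gamma$. Therefore $t_3-t_2\le KC^{3/L}\log C$, and Lemmas C.1 and C.3 give $t_3\le t_*$ for large $K_1$. The objective is nonincreasing, and $\varepsilon^{1/3}\le C^{-2}$ for small $\varepsilon$. Equation (C.6) now proves (6). $\square$

## D WARM-UP, RANDOM DIRECTIONS, AND SYMMETRY

*Proof of Theorem 5.4.* Apply Theorem 5.3 with zero penalty. At some time $t_3\le t_*$, we have $\mathcal R\le KC^{-2}$ and $r\le KC^{3/(2L)}$. By Lemma A.2 and Cauchy–Schwarz,

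$$\|\theta(t_w)-\theta(t_3)\|\le\Big(t_w\int_{t_3}^{t_w}\|\dot\theta\|^2dt\Big)^{1/2}\le\big(C^{2+3/L}\,\mathcal R(\theta(t_3))\big)^{1/2}\le KC^{3/(2L)}.$$

Thus $J_\lambda(\theta(t_w))\le K(C^{-2}+\lambda C^{3/L})$, and $J_\lambda$ is nonincreasing afterwards.

For the converse, eventually $\|F-Y\|\le2\sqrt\delta$. For small $\delta$ this gives $\langle F,Y\rangle\ge c$. By (A.5), $T\ge cC^{3/2}$, so $Q\ge cC^{3/L}$. Hence, at almost all large times,

$$\dot Q=L\langle F,Y-F\rangle-2\lambda Q\le K\sqrt\delta-c\lambda C^{3/L}.$$

Since $Q\ge0$, the right side cannot be negative. $\square$

*Proof of Proposition 5.2.* Normalization does not affect the two conditions of regularity. For a hidden layer, write $z_j(x)=u^\pm|x|+e^\pm$ near $\pm\infty$. Then $2\alpha=u^+-u^-$ and $2d=e^+-e^-$. Call the layer *good* if its preactivation slopes are nonzero, $u^-\ne0$, and both pairs $(u^+,e^+)$ and $(\alpha,d)$ are linearly independent.

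Condition on a good layer, and let $w$ be a row of the next weight matrix. Its slopes $w^\top u^\pm$ are almost surely nonzero, and each is positive with probability $1/2$. Except with probability at most $(N+2)2^{-N}$, at least two neurons are active at $+\infty$ and at least one at $-\infty$.

For a neuron active at $+\infty$, the new entry of $(u^+,e^+)$ is $(w^\top u^+,w^\top e^+)$. Its entry of $(\alpha,d)$ is half of this pair if the neuron is inactive at $-\infty$, and $(w^\top\alpha,w^\top d)$ otherwise. Each of these candidate pairs has a density on $\mathbb R^2$, and distinct rows are independent. Almost surely, any candidates from two distinct rows are linearly independent. So the next layer is good.

The same argument applies to the first layer. There a neuron active at $+\infty$ has entries $(W_{1,i},b_{1,i})$ and $\frac12(W_{1,i},b_{1,i})$, which have densities. A union bound over the $L-1$ hidden layers finishes the proof. $\square$

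*Proof of Proposition 6.2.* Mirroring keeps all slopes nonzero. The new pair $(\alpha,d)$ contains a positive multiple of the original pair as a block. Hence the mirrored direction is regular.

Let $\Sigma$ swap the two halves of a hidden layer. Define the linear isometric involution $\iota$ by

$$W_1\mapsto-\Sigma W_1,\qquad W_j\mapsto\Sigma W_j\Sigma\ \ (1<j<L),\qquad W_L\mapsto-W_L\Sigma,$$

together with $b_j\mapsto\Sigma b_j$ for $j<L$ and $b_L\mapsto-b_L$. Then $f_{\iota\theta}(x)=-f_\theta(-x)$, and $\iota$ fixes the mirrored direction.

The map $X\mapsto-X$ preserves the law of the field and changes the sign of $Y$. Therefore $\mathcal V(\iota\theta)=\iota\mathcal V(\theta)$. At a fixed point of $\iota$, the convex set $\mathcal V(\theta)$ is invariant and so meets the fixed subspace. Intersecting with that subspace preserves the properties used in Appendix A.2. Thus there is a trajectory that stays in the subspace, and along it $f_\theta$ is odd.

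Whenever $f_\theta$ is odd, the two models have the same prediction. Their residual $Y-F$ contains only odd chaos, so $\langle Y-F,\mathcal Sg\rangle=\langle Y-F,\mathcal Sg^{\rm o}\rangle$. Every standard trajectory with odd $f_\theta$ is therefore a trajectory of the odd model, with the same objective, and the stated results apply to it. $\square$
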